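\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\Rem}{\mathcal R}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diam}{diam}

\title{Sublinear Smoothed Complexity of the\\ $k$-Means Method on the Line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In practice, the $k$-means method needs far fewer iterations than there are
data points. Smoothed analysis has so far explained only why the number of
iterations is polynomial. Even for one-dimensional data, the bound of Manthey
and R\"oglin is a polynomial of high degree in the number $n$ of points.

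We prove a sublinear bound for one-dimensional data. If $n$ points of $[0,1]$
are perturbed by Gaussians of standard deviation $\sigma\le1$, then the
expected number of iterations is at most
$e^{O(1/\sigma^2)}(k\log n)^{O(1)}\sqrt n$, even if an adversary picks the
initial centers after seeing the perturbed points. The exponent $1/2$ is the
best one that is valid for all constant $\sigma$: for every $\eps>0$, some
constant $\sigma$ allows $n^{1/2-\eps}$ iterations.

For two clusters on the line, we also determine the dependence on the noise.
The expected number of iterations is $O(\sqrt{n/\sigma}\,\log^3n)$, and this is
tight up to logarithmic factors for
$\ln n/n\le\sigma\le1/(24\sqrt{\ln n})$.
\end{abstract}

\section{Introduction}

The $k$-means method, which goes back to Lloyd~\cite{Lloyd}, alternates between
sending each data point to its nearest center and moving each center to the
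mean of its points. It owes much of its success to how quickly this process
stops. Duda, Hart, and Stork~\cite[Section~10.4.3]{Duda} report that the number
of iterations is usually far below the number of samples. In the worst case,
however, it is exponential, already in the plane~\cite{Vattani}.

The standard tool for such a discrepancy is the smoothed analysis of Spielman
and Teng~\cite{ST}, in which random noise is added to an adversarial input. A
line of work~\cite{AV,MR,AMR} has shown that the smoothed number of iterations
is polynomial. But the observation that motivated this work is that the number
of iterations is \emph{smaller} than $n$, and all these bounds are much larger
than $n$.

Their proofs divide the initial value of the potential by the smallest
improvement that a short sequence of iterations can make. One cannot expect a
sublinear bound from this approach. The potential starts at order $n$, and
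reassigning a single point may improve it by only about $1/n$. Manthey and
R\"oglin~\cite{MR} suspected that lower bounds on the smallest improvement might
not tell the whole story.

In this paper, we instead count how many iterations can make an improvement of
each given size. For one-dimensional data, this gives the correct exponent of
$n$, which is $1/2$.

\subsection{$k$-Means Method on the Line}

Let $\X=\{x_1,\dots,x_n\}\subseteq\RR$. A \emph{state} is a vector
$c=(c_1,\dots,c_m)$ of $m\le k$ centers with $c_1<\dots<c_m$. Its
\emph{boundaries} are $b_j=(c_j+c_{j+1})/2$, together with $b_0=-\infty$ and
$b_m=\infty$. The \emph{cell} of $c_j$ is $I_j=(b_{j-1},b_j]$, and its
\emph{cluster} is $\X\cap I_j$. The \emph{potential} of $c$ is
\[
  \Phi(c)=\sum_{i=1}^n\min_j\,(x_i-c_j)^2 .
\]
An iteration computes the clusters of the current state, removes the centers
whose clusters are empty, and moves every other center to the mean of its
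cluster. The method stops when the clustering no longer changes.

We write $T_k$ for the largest number of iterations on $\X$, taken over all
initial states with at most $k$ centers. Clusters are intervals of $\X$ and the
potential decreases. Hence $T_k\le n^k$ and $T_2\le n+1$.

\subsection{Related Work}

Dasgupta~\cite{Dasgupta} and Har-Peled and Sadri~\cite{HS} studied the worst
case on the line. The latter proved an upper bound that is polynomial in $n$
and in the spread of the points. They also showed that two centers can need
$\Omega(n)$ iterations. A sublinear bound therefore requires some assumption on
the input.

Arthur and Vassilvitskii~\cite{AV} gave the first smoothed bound, a polynomial
in $n^k$ and $1/\sigma$. The work closest to ours is that of Manthey and
R\"oglin~\cite{MR}. Among other results, they obtained the bound
$k^{kd}\operatorname{poly}(n,1/\sigma)$ in dimension $d$ and the bound
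$\operatorname{poly}(n,1/\sigma)$ for $d=1$. Their one-dimensional proof allows
$O(n^7\log n/\sigma^2)$ iterations for each unit of potential. Arthur, Manthey,
and R\"oglin~\cite{AMR} then proved the bound
$O(n^{34}k^{34}d^8\log^4n/\sigma^6)$ in general dimension.

Lloyd's method has also been studied on densities rather than on samples. For
example, Kieffer~\cite{Kieffer} proved geometric convergence under a
log-concavity assumption. Such results do not say when the method stops on a
sample, and our adversary can produce densities for which convergence is much
slower.

\subsection{New Results}

Throughout, $x_1,\dots,x_n$ are independent Gaussian random variables with
standard deviation $\sigma\le1$ and arbitrary means in $[0,1]$. For
$\sigma>1$, scaling shows that the upper bounds for $\sigma=1$ apply.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, for all $n\ge3$, $k\ge2$, and
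$\sigma\le1$, every such one-dimensional instance satisfies
\[
  \EE[T_k]\le\bigl(e^{1/\sigma^2}\,k\ln n\bigr)^C\cdot\sqrt n .
\]
\end{theorem}

\begin{corollary}\label{cor:main}
If $k=n^{o(1)}$ and $\sigma^2\ln n\to\infty$, then $k$-means stops on perturbed
one-dimensional instances after at most $n^{1/2+o(1)}$ iterations in
expectation.
\end{corollary}

To our knowledge, this is the first smoothed bound for $k$-means that is
sublinear in $n$. It concerns exact termination, and it assumes nothing about
the seeding or about the separation of the clusters. Its weakness is the
exponential dependence on $1/\sigma^2$. For small $\sigma$, the earlier bounds
remain better. For two clusters, we remove this weakness.

\begin{theorem}\label{thm:two}
For every $\sigma\le1$, perturbed one-dimensional instances satisfy
$\EE[T_2]=O\bigl(\sqrt{n/\sigma}\,\log^3n\bigr)$.
\end{theorem}

Since $T_k\ge T_2$, the next theorem shows that the exponent of $n$ in
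Theorem~\ref{thm:main} cannot be lowered, whatever dependence on $k$ and
$\sigma$ is allowed. It also shows that Theorem~\ref{thm:two} is tight up to
logarithmic factors in a wide range of $\sigma$.

\begin{theorem}\label{thm:lower}
In each of the following cases, and for all sufficiently large $n$, there are
means in $[0,1]$ for which the stated bound holds with probability at least
$1-1/n$.
\begin{enumerate}
\item[(a)] If $\ln n/n\le\sigma\le1/(24\sqrt{\ln n})$, then
$T_2=\Omega\bigl(\sqrt{n/(\sigma\ln n)}\bigr)$.
\item[(b)] If $\eps>0$ is fixed and $\sigma>0$ is a constant that is small
enough in terms of $\eps$, then $T_2\ge n^{1/2-\eps}$.
\end{enumerate}
\end{theorem}

We do not obtain a sublinear bound in dimension two or higher.

\subsection{Outline}

An iteration improves the potential only slightly if its state is almost
stationary. Section~\ref{sec:property} shows that, in such a state, all centers
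that matter lie in a bounded interval.

Section~\ref{sec:stationary} is the core of the proof. The stationarity
conditions of the first $m-1$ centers determine the whole state from $c_1$.
This is the idea behind the shooting method of Lloyd~\cite{Lloyd} and
Max~\cite{Max}. We show that it remains valid for the sample down to a
precision of about $1/n$, with a loss that is only polynomial in $k$. The
condition for the last center then involves randomness that has not been used
yet. As a result, at every precision, the almost stationary states fall into
only about $\sqrt n$ groups of nearly equal potential. Covering near-critical
values in this way is in the spirit of Yomdin's quantitative version of Sard's
theorem~\cite{Yomdin}.

Sections~\ref{sec:large} and~\ref{sec:small} turn this into bounds on the
number of iterations with large and small improvements.
Section~\ref{sec:two} treats two clusters, and Section~\ref{sec:lower}
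constructs slow instances. The theorems are derived in
Section~\ref{sec:together}.

\subsection{Preliminaries}

The following notation is used in Sections~\ref{sec:property}
to~\ref{sec:small}. We scale the instance so that the standard deviation is $1$
and the means $\mu_i$ lie in $[-a,a]$, where $a=1/\sigma\ge1$. Let
\[
  P=e^{a^2}k\ln n .
\]
We write $x\lesssim y$ if $x\le P^Cy$ for an absolute constant $C$. We assume
that $n\ge P^{C_0}$ for a sufficiently large absolute constant $C_0$. This
constant is chosen last, and no other constant depends on it. Smaller $n$ are
dealt with in Section~\ref{sec:together}. Set
\[
  \lambda=\sqrt{\ln P},\qquad w=\frac{24}{\lambda},\qquad
  A=a+\lambda+w(2+\ln k),\qquad D=A+\sqrt{2(k+2)\ln n}.
\]
Then $A\le74\lambda$, so $e^{O(A^2)}\lesssim1$. Also $D\lesssim1$.

Let $\varphi$ be the standard normal density, and let
$\rho(x)=\frac1n\sum_i\varphi(x-\mu_i)$. For an interval $I$, we call
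$\rho(I)=\int_I\rho$ its \emph{mass}, and we let $N(I)=|\X\cap I|$. We have
$\rho\le1$ everywhere and $\rho\gtrsim1$ on $[-2A,2A]$. Let $g=(\ln\rho)'$.
Then $g(x)+x$ and $g'(x)+1$ are the mean and the variance of the numbers
$\mu_i$ under weights proportional to $\varphi(x-\mu_i)$. Hence
\begin{equation}\label{eq:g}
  |g(x)+x|\le a\qquad\text{and}\qquad|g'(x)|\le a^2 .
\end{equation}

After the first iteration, all centers lie in the convex hull of $\X$, which
will be contained in $[-D,D]$. We only consider states with centers in
$[-D,D]$. The \emph{force} on center $j$ and its expectation are
\[
  G_j(c)=\frac1n\sum_{x\in\X\cap I_j}(x-c_j),\qquad
  \bar G_j(c)=\int_{I_j}(x-c_j)\rho(x)\,dx .
\]
We write $\norm\cdot$ for the maximum norm. The \emph{gain} and the
\emph{speed} of a state $c$, and of an iteration starting in $c$, are
\[
  \Delta(c)=\sum_{j:\,N(I_j)>0}\frac{(nG_j(c))^2}{N(I_j)}
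  \qquad\text{and}\qquad v(c)=\sqrt{\Delta(c)/n}.
\]
Moving the centers to the means of their clusters lowers the potential by at
least $\Delta(c)$. By definition,
\begin{equation}\label{eq:force}
  |G_j(c)|\le v(c)\sqrt{N(I_j)/n}\le v(c)\le2D .
\end{equation}
We count iterations with the following observation.

\begin{lemma}\label{lem:count}
Suppose that some iterations of a run have gain at least $\theta$ each, and that
their initial potentials lie in the union of $K$ intervals of length $s$. Then
there are at most $K(1+s/\theta)$ of these iterations.
\end{lemma}

\section{Properties of Perturbed Point Sets}\label{sec:property}

We call $\X$ \emph{typical} if $\X\subseteq[-D,D]$ and every interval $I$
satisfies
\begin{equation}\label{eq:typical}
  |N(I)-n\rho(I)|\lesssim\sqrt{n\rho(I)}+1 ,
\end{equation}
with the implied constant provided by the next lemma.

\begin{lemma}\label{lem:typical}
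The point set $\X$ is typical with probability at least $1-n^{-k}$.
\end{lemma}

\begin{proof}
Some point lies outside $[-D,D]$ with probability at most
$ne^{-(D-a)^2/2}\le n^{-k-1}$. Cut $\RR$ into $n$ intervals of mass $1/n$. By
Bernstein's inequality, each of the at most $n^2$ unions of consecutive pieces
violates~\eqref{eq:typical} with probability at most $n^{-k-3}$. Every interval
lies between two such unions, the smaller one possibly empty, whose masses
differ by at most $2/n$.
\end{proof}

\begin{lemma}\label{lem:noise}
Let $\X$ be typical, and let $Z=G-\bar G$. Let $c$ and $c'$ be states with the
same number of centers, and let $r=\norm{c-c'}$. Then
\begin{enumerate}
\item[(a)] $|Z_j(c)|\lesssim\sqrt{\rho(I_j)/n}+1/n$ for every $j$,
\item[(b)] $\norm{Z(c)-Z(c')}\lesssim\sqrt{r/n}+1/n$, and
\item[(c)] $\norm{G(c)-G(c')}\lesssim r+1/n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\xi$ be the signed measure $N/n-\rho$. For an interval $I$ and
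$|y|\le D$, we have
\begin{equation}\label{eq:moment}
  \Bigl|\int_I(x-y)\,d\xi\Bigr|\lesssim\sqrt{\rho(I)/n}+1/n .
\end{equation}
Indeed, the part of $I$ outside $[-D,D]$ contributes $\lesssim1/n$. Inside
$[-D,D]$, write $x-y=(-D-y)+\int_{-D}^D\mathbf 1_{x>t}\,dt$ and
apply~\eqref{eq:typical}. This proves~(a).

Let $I_j'$ be the cell of $c_j'$. Then
\[
  Z_j(c)-Z_j(c')=\int(x-c_j)(\mathbf 1_{I_j}-\mathbf 1_{I_j'})\,d\xi
  +(c_j'-c_j)\,\xi(I_j').
\]
The difference of the indicators is a signed sum of at most two indicators of
intervals of length at most $r$. The last term is
$\lesssim r/\sqrt n\lesssim\sqrt{r/n}$. Thus~\eqref{eq:moment} gives~(b). The
same identity with $\rho$ in place of $\xi$ gives
$\norm{\bar G(c)-\bar G(c')}\lesssim r$. Now~(c) follows from
$\sqrt{r/n}\le r+1/n$.
\end{proof}

A center is \emph{inner} if it lies in $[-A,A]$, and \emph{outer} otherwise. A
state is \emph{inner} if all its centers are. The next lemma says that the
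outer centers of a slow state are responsible for very little of the data.

\begin{lemma}\label{lem:outer}
Let $\X$ be typical, let $\gamma\ge n^{-1/2}$, and let $v(c)\le\gamma$. Then the
cells of the outer centers of $c$ have total mass $\lesssim\gamma^2$.
\end{lemma}

\begin{proof}
By symmetry, it suffices to consider the centers to the right of $A$. Let $c_J$
be the first of them. We look for a center that is pulled to the left.

Let $\mathcal H_i=1+\frac12+\dots+\frac1i$ and $\mathcal H_0=0$. Choose $j\le J$
so as to maximize $c_j+w\mathcal H_{J-j}$, and put $i=J-j$. Then
$c_j\ge c_J-w\mathcal H_i>a+\lambda+w$. Comparing $j$ with its neighbors gives
\[
  b_{j-1}\le c_j-s\quad\text{and}\quad b_j\le c_j+s',
  \qquad\text{where } s=\frac{w}{2(i+1)},\quad s'=\frac w{2i}.
\]
Here $s'=\infty$ if $i=0$.

The mean of $\rho$ on an interval is increasing in both endpoints.
By~\eqref{eq:g}, the function $\rho(x)e^{\lambda x}$ is non-increasing for
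$x\ge a+\lambda$. Hence the mean of $\rho$ on $I_j$ is at most $c_j$ plus the
mean of the density proportional to $e^{-\lambda t}$ on $[-s,s']$. Using
$\lambda w=24$, we get
\[
  \int_{-s}^{s'}te^{-\lambda t}\,dt
  \le\Bigl(\min\Bigl\{\frac{s'^2}2,\frac1{\lambda^2}\Bigr\}-\frac{s^2}2\Bigr)
     -\frac{\lambda s^3}3
  \le\frac{3w^2}{4(i+1)^3}-\frac{w^2}{(i+1)^3}\le-\frac{w^2}{4k^3}.
\]
For the second inequality, the term in parentheses is negative if $i=0$, and we
use $(2i+1)(i+1)\le6i^2$ if $i\ge1$. Moreover,
$\int_{-s}^{s'}e^{-\lambda t}\,dt\le e^{12}$. With $p=\rho(I_j)$, it follows that
$|\bar G_j(c)|\gtrsim p$.

On the other hand, $N(I_j)/n\lesssim p+1/n$. So~\eqref{eq:force} and
Lemma~\ref{lem:noise}(a) give $|\bar G_j(c)|\lesssim\gamma\sqrt p+\gamma^2$.
Therefore $p\lesssim\gamma^2$.

Finally, $I_j$ contains $(c_j-s,c_j]$, and
$\rho(x+s)\le e^{-\lambda s}\rho(x)$ for $x\ge c_j-s$. The mass to the right of
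$c_j-s$ is thus at most $p/(1-e^{-\lambda s})\lesssim p$. Since $j\le J$, the
lemma follows.
\end{proof}

\section{Almost Stationary States}\label{sec:stationary}

We first show that the expected forces determine an almost stationary state
from its leftmost center. A direct induction would lose a constant factor for
each center, and hence a factor exponential in $k$. We avoid this by tracking
the logarithms of the gaps between centers. The logarithm of the loss at a
center is then proportional to the length of its cell, and these lengths have a
bounded sum.

\begin{lemma}\label{lem:shoot}
There is a number $\delta_0\gtrsim1$ with the following property. Let $c$ and
$c'$ be inner states with $m$ centers each, and let
$\norm{\bar G(c)},\norm{\bar G(c')}\le\delta_0$. Then
\begin{enumerate}
\item[(a)] $c_{j+1}-c_j\gtrsim1$ for all $j<m$, and
\item[(b)] $\norm{c-c'}\lesssim|c_1-c_1'|+E$, where
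$E=\max_{j<m}|\bar G_j(c)-\bar G_j(c')|$, and $E=0$ if $m=1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Assume $m\ge2$. Let $M=3A$. On $[-2A,2A]$, we have $|g|\le M$ and $|g'|\le M^2$
by~\eqref{eq:g}. Define
\[
  R(y,h)=\int_0^ht\rho(y+t)\,dt,\qquad L(y,h)=\int_0^ht\rho(y-t)\,dt .
\]
Let $h_j=(c_{j+1}-c_j)/2$ for $1\le j<m$, and let $h_0=\infty$. Put
$R_j=R(c_j,h_j)$ and $L_j=L(c_j,h_{j-1})$. Then $\bar G_j(c)=R_j-L_j$ for $j<m$.
Primed symbols refer to $c'$.

(a) Let $\kappa=\frac14e^{-2MA}\min_{[-2A,2A]}\rho$, so that $\kappa\gtrsim1$.
We require $\delta_0\le\kappa/k$. We have
$L_1\ge\frac12\min_{[-2A,2A]}\rho$. Since $|g|\le M$,
\[
  L_{j+1}\ge e^{-2Mh_j}R_j\ge e^{-2Mh_j}(L_j-\delta_0).
\]
As $\sum_{j\ge1}h_j\le A$, we get $L_j,R_j\ge2\kappa-k\delta_0\ge\kappa$ for all
$j<m$. Now~(a) follows from $R_j\le h_j^2$.

(b) No implied constant in this part depends on $\delta_0$. For $j<m$, let
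\[
  \eta_j=\ln R_j-\ln L_j=\ln\bigl(1+\bar G_j(c)/L_j\bigr),
  \qquad\text{and let}\quad\eta=\max_{j<m}|\eta_j-\eta_j'| .
\]
We have $L_j,L_j'\ge\kappa\ge2\delta_0$ and $|L_j-L_j'|\lesssim\norm{c-c'}$. Hence
\begin{equation}\label{eq:eta}
  \eta\lesssim E+\delta_0\norm{c-c'} .
\end{equation}

Let $|y|\le A$ and $0<h\le A$. The derivatives of $\ln R(y,h)$ and $\ln L(y,h)$
with respect to $\ln h$ are $h^2\rho(y+h)/R(y,h)$ and $h^2\rho(y-h)/L(y,h)$. Both
lie in $[2e^{-Mh},2e^{Mh}]$. The derivatives with respect to $y$ are weighted
averages of $g$ over $[y,y+h]$ and over $[y-h,y]$, respectively. For
$0<\tilde h\le A$, it follows that
\[
  \bigl|\partial_y\bigl(\ln R(y,h)-\ln L(y,\tilde h)\bigr)\bigr|
  \le M^2(h+\tilde h).
\]

Put $u_j=M|c_j-c_j'|$, $y_j=|\ln h_j-\ln h_j'|$, and
$\hat h_j=\max\{h_j,h_j'\}$. For $2\le j<m$, let
$\tau_j=M(\hat h_{j-1}+\hat h_j)$. Apply the mean value theorem to $\eta_j$ as a
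function of $(c_j,\ln h_j,\ln h_{j-1})$. This gives
$2e^{-M\hat h_j}y_j\le2e^{M\hat h_{j-1}}y_{j-1}+\tau_ju_j+\eta$. We also have
$|h_j-h_j'|\le\hat h_jy_j$. Therefore
\[
  y_j\le e^{\tau_j}(y_{j-1}+\tau_ju_j+\eta)
  \qquad\text{and}\qquad u_{j+1}\le u_j+2\tau_jy_j .
\]
For $z_j=u_{j+1}+y_j$, these two inequalities yield
\[
  z_j\le u_j+e^{3\tau_j}(y_{j-1}+\tau_ju_j+\eta)\le e^{4\tau_j}(z_{j-1}+\eta).
\]
Since $\sum_j\tau_j\le4MA$, we obtain
$z_j\le e^{16MA}(z_1+k\eta)\lesssim z_1+\eta$.

For $j=1$, we apply the mean value theorem in the same way. Here
$0\le\partial_yL(y,\infty)\le1$, and $L(y,\infty)\ge\kappa$ for $|y|\le A$. This
gives $z_1\lesssim|c_1-c_1'|+\eta$. Together with~\eqref{eq:eta},
\[
  \norm{c-c'}\le P^C\bigl(|c_1-c_1'|+E+\delta_0\norm{c-c'}\bigr)
\]
for an absolute constant $C$. Choose $\delta_0=\min\{\kappa/k,\,P^{-C}/2\}$.
\end{proof}

The actual forces differ from their expectations by about $n^{-1/2}$.
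Nevertheless, they determine the state to the much finer precision $1/n$,
because nearby states see nearly the same noise.

\begin{lemma}\label{lem:rigid}
Let $\X$ be typical, let $\gamma\ge1/n$, and let $c$ and $c'$ be as in
Lemma~\ref{lem:shoot}. Suppose that $|c_1-c_1'|\le\gamma$ and that
$|G_j(c)|,|G_j(c')|\le\gamma$ for all $j<m$. Then $\norm{c-c'}\lesssim\gamma$.
\end{lemma}

\begin{proof}
Let $r=\norm{c-c'}$. Lemmas~\ref{lem:shoot}(b) and~\ref{lem:noise}(b) give
$r\le B(\gamma+\sqrt{r/n})$ for some $B\lesssim1$. Now use
$B\sqrt{r/n}\le r/2+B^2/(2n)$.
\end{proof}

Fix $\gamma\in[1/n,\delta_0/2]$, and cover $[-A,A]$ by $\lesssim1/\gamma$
intervals of length $\gamma$. A \emph{slot} is a pair $(m,Y)$, where $m\le k$ and
$Y$ is one of these intervals. An inner state $c$ \emph{occupies} this slot if
it has $m$ centers, $c_1\in Y$, and $\norm{G(c)}\le\gamma$. If $\X$ is typical,
such a state satisfies $\norm{\bar G(c)}\le\delta_0$ by
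Lemma~\ref{lem:noise}(a) and $n\ge P^{C_0}$. Let $K(\gamma)$ be the number of
occupied slots if $\X$ is typical, and let $K(\gamma)=0$ otherwise. Clearly,
$K(\gamma)\lesssim1/\gamma$.

\begin{lemma}\label{lem:values}
Let $\X$ be typical. The potentials of all inner states $c$ with
$\norm{G(c)}\le\gamma$ lie in the union of $K(\gamma)$ intervals of length
$\lesssim n\gamma^2$.
\end{lemma}

\begin{proof}
Let $c$ and $c'$ occupy the same slot. By Lemma~\ref{lem:rigid},
$r=\norm{c-c'}\lesssim\gamma$. Assigning the clusters of $c$ to the centers of
$c'$ shows that
\[
  \Phi(c')\le\Phi(c)-2n\sum_jG_j(c)(c_j'-c_j)+\sum_jN(I_j)(c_j'-c_j)^2
  \le\Phi(c)+n(2k\gamma r+r^2).
\]
The same holds with $c$ and $c'$ exchanged.
\end{proof}

The force on the last center played no role in Lemma~\ref{lem:rigid}. We now use
it to show that most slots are empty when $\gamma$ is small.

\begin{lemma}\label{lem:slots}
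For every $\gamma\in[1/n,\delta_0/2]$, we have $\EE[K(\gamma)]\lesssim\sqrt n$.
\end{lemma}

\begin{proof}
Fix a slot $(m,Y)$. Let $\mathcal E$ be the event that $\X$ is typical and this
slot is occupied. It suffices to show that
$\Pr[\mathcal E]\lesssim\gamma\sqrt n$.

Condition on the set $B=\{i:x_i\in(A,A+1]\}$ and on the positions of all points
with indices outside $B$. We can assume $|B|\gtrsim n$, since otherwise $\X$ is
not typical. Let $S=\sum_{i\in B}x_i$. In every inner state, the points with
indices in $B$ belong to the last cluster. So they do not affect
$G_1,\dots,G_{m-1}$, and they affect $G_m$ only through the summand $S/n$.

Consider two outcomes $\X$ and $\X'$ in $\mathcal E$ that are consistent with the
conditioning. Let $S$ and $S'$ be their sums, $G$ and $G'$ their forces, and $c$
and $c'$ states that occupy the slot for $\X$ and $\X'$, respectively. Since
$G_j(c')=G_j'(c')$ for $j<m$, we can apply Lemma~\ref{lem:rigid} to $\X$ and
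obtain $\norm{c-c'}\lesssim\gamma$. By Lemma~\ref{lem:noise}(c),
\[
  \frac{|S-S'|}n=|G_m(c')-G_m'(c')|
  \le|G_m(c')-G_m(c)|+2\gamma\lesssim\gamma .
\]
Thus $\mathcal E$ confines $S$ to a fixed interval of length $\lesssim n\gamma$.

Under the conditioning, the summands of $S$ are independent Gaussians truncated
to $(A,A+1]$. Their densities are log-concave and at most
$e^{A+a+1}\lesssim1$, so their variances are $\gtrsim1$. Hence $S$ has a
log-concave density, and $\Var S\gtrsim n$. A log-concave density on $\RR$ with
variance $V$ is bounded by $V^{-1/2}$~\cite[Lemma~5.5]{LV}. This gives
$\Pr[\mathcal E]\lesssim n\gamma/\sqrt n$.
\end{proof}

\section{Iterations with Large Gain}\label{sec:large}

For a state $c$, let $\tilde c$ be the vector of its inner centers.

\begin{lemma}\label{lem:reduce}
There is a number $\gamma_0\gtrsim1$ with $\gamma_0\le\delta_0/4$ such that the
following holds. If $\X$ is typical, $n^{-1/2}\le\gamma\le\gamma_0$, and
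$v(c)\le\gamma$, then $c$ has an inner center,
$\norm{G(\tilde c)}\le2\gamma$, and
$|\Phi(\tilde c)-\Phi(c)|\lesssim n\gamma^2$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:outer}, the cells of the outer centers have mass
$\lesssim\gamma^2$. This is less than $1$ if $\gamma_0$ is small enough, so an
inner center exists. These cells form at most two half-lines. By typicality,
they contain $\lesssim n\gamma^2$ points. Deleting the outer centers reassigns
only these points, and all distances are at most $2D$. So the potential changes
by $\lesssim n\gamma^2$, and each remaining force changes by $\lesssim\gamma^2$.
The latter change is at most $\gamma$ if $\gamma_0$ is small enough. Now
use~\eqref{eq:force}.
\end{proof}

\begin{lemma}\label{lem:large}
Let $\X$ be typical, and let $0<\theta\le1$. Then every run has
$\lesssim\sqrt n/\theta$ iterations with gain at least $\theta$.
\end{lemma}

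\begin{proof}
We ignore the first iteration. Let $\gamma\ge n^{-1/2}$. We claim that the
potentials of all states of speed at most $\gamma$ lie in $\lesssim\sqrt n$
intervals of length $\lesssim n\gamma^2$. For $\gamma\le\gamma_0$, this follows
from Lemmas~\ref{lem:reduce} and~\ref{lem:values} and from
$K(2\gamma)\lesssim1/\gamma$. For $\gamma>\gamma_0$, the single interval
$[0,4D^2n]$ suffices.

By Lemma~\ref{lem:count}, there are $\lesssim\sqrt n$ iterations with speed in
$(\gamma/2,\gamma]$. The range $(n^{-1/2},2D]$ is covered by $\lesssim1$ such
intervals. This accounts for all iterations with gain larger than $1$. For those
with gain in $[\theta,1]$, apply Lemma~\ref{lem:count} and the claim with
$\gamma=n^{-1/2}$.
\end{proof}

\section{Iterations with Small Gain}\label{sec:small}

We call an iteration \emph{small} if its gain is at most $1$, it is neither the
first nor the last iteration, and it removes no center. To count small
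iterations, we need a lower bound on their gain. Outliers that keep centers of
their own require some extra care.

Let $\X$ be typical, and let $\Delta(c)\le1$. By Lemma~\ref{lem:outer}, the cells
of the outer centers of $c$ have mass at most $P^{C_1}/n$, where $C_1\ge1$ is an
absolute constant. Let $(-\infty,-t_-]$ and $[t_+,\infty)$ be the half-lines of
mass exactly $P^{C_1}/n$. We call their union $\Rem$ the \emph{remote region}.
It contains the cells of all outer centers of $c$, and it contains $\lesssim1$
data points.

Since $n\ge P^{C_0}$, we have $a+1\le A\le0.01\sqrt{\ln n}$. The mass to the
right of $1.3\sqrt{\ln n}$ is at least $\varphi(1.31\sqrt{\ln n})>P^{C_1}/n$, and
likewise on the left. Hence $1.3\sqrt{\ln n}\le t_\pm\le D$.

The state $c$ has an inner center by Lemma~\ref{lem:reduce}. If it has outer
centers on the right, then the boundary between the last inner center and the
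first of these is at least $t_+$. So each of them is at least $2t_+-A$. The left
side is symmetric. Therefore,
\begin{equation}\label{eq:far}
  \text{each outer center $c_j$ has $|c_j|\ge a+2\sqrt{\ln n}$ and distance at
  least $1$ from $\RR\setminus\Rem$.}
\end{equation}

Let $\mathcal O$ be the event that some data point has absolute value at least
$a+2\sqrt{\ln n}$. Then $\Pr[\mathcal O]\le1/n$. Centers are means of data
points. So, for typical $\X$, a small iteration can have an outer center only if
$\mathcal O$ occurs.

Let $\zeta$ be the second smallest of the distances between pairs of data points
in $\Rem$, with $\zeta=\infty$ if there are fewer than two pairs. The idea of
comparing the leftmost and the rightmost cluster that change, and of using two
close pairs rather than one, is taken from Manthey and R\"oglin~\cite{MR}.

\begin{lemma}\label{lem:mingain}
Let $\X$ be typical. Every small iteration has gain
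$\gtrsim\min\{1/n,\zeta^2\}$. If it starts in an inner state, then its gain is
$\gtrsim1/n$.
\end{lemma}

\begin{proof}
Let the iteration start in $c$. By Lemmas~\ref{lem:reduce}
and~\ref{lem:noise}(a), we can apply Lemma~\ref{lem:shoot}(a) to $\tilde c$.
Together with~\eqref{eq:far}, this gives a number $h$ with $1\lesssim h\le1$ such
that the cell of each inner center $c_j$ contains $(c_j-h,c_j+h]$. By typicality,
its cluster contains points on both sides of $c_j$ at distance at least $h/2$.

Let $C_1,\dots,C_m$ be the previous clusters, whose means are the centers of $c$.
Let $C_1',\dots,C_m'$ be the clusters of $c$. Let $j$ be the smallest index with
$C_j\ne C_j'$. One of these two sets is a nonempty proper initial segment of the
other. Call the larger one $U$. All points in which they differ lie to the right
of $c_j$, and $\max U$ is among them. Since $\sum_{x\in C_j}(x-c_j)=0$, we get
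\[
  |nG_j(c)|\ge\max U-c_j,\qquad\text{and hence}\qquad
  \Delta(c)\ge\frac{(\max U-c_j)^2}{|U|}.
\]
We distinguish three cases.
\begin{itemize}
\item If $c_j$ is inner, then $\max U-c_j\ge h/2$. So $\Delta(c)\gtrsim1/n$.
\item If $c_j$ is outer and $U\not\subseteq\Rem$, take $x\in U\setminus\Rem$. Then
$x\notin C_j'$, so $x>c_j$. By~\eqref{eq:far}, $x-c_j\ge1$. So $\Delta(c)\ge1/n$.
\item If $c_j$ is outer and $U\subseteq\Rem$, then $|U|\lesssim1$. Since
$\min U\in C_j$, we have $\max U-c_j\ge\diam(U)/|U|$. So
$\Delta(c)\gtrsim\diam(U)^2$.
\end{itemize}
At least two clusters change, and the same reasoning applies to the rightmost of
them, with a set $U'$ in place of $U$. We are done unless the third case occurs
both times. Both $U$ and $U'$ have at least two points. The point $\min U$ stays
in cluster $j$, so it is not in $U'$. Thus $U$ and $U'$ contain two different
pairs of points of $\Rem$, and one of them has diameter at least $\zeta$.
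\end{proof}

\begin{lemma}\label{lem:zeta}
We have $\EE[\min\{\zeta^{-2},n^k\}]\lesssim1$.
\end{lemma}

\begin{proof}
By~\eqref{eq:g}, the density $\rho$ is decreasing on $[t_+,\infty)$, and
$|g|\lesssim1$ on $[t_+,t_++1]$. Hence $\rho(t_+)\lesssim\rho([t_+,\infty))$. The
same holds on the left, so $n\rho\lesssim1$ on $\Rem$. If $\zeta\le t$, then
$\Rem$ contains two pairs at distance at most $t$, which are either disjoint or
share one point. By independence and a union bound,
\[
  \Pr[\zeta\le t]\le\bigl((n\rho(\Rem))^2+n\rho(\Rem)\bigr)
  \Bigl(2t\sup_{\Rem}n\rho\Bigr)^2\lesssim t^2 .
\]
So the expectation is at most
$1+\int_1^{n^k}\Pr[\zeta\le u^{-1/2}]\,du\lesssim k\ln n\lesssim1$.
\end{proof}

\begin{lemma}\label{lem:small}
Let $T'$ be the largest number of small iterations in any run if $\X$ is typical,
and let $T'=0$ otherwise. Then $\EE[T']\lesssim\sqrt n$.
\end{lemma}

\begin{proof}
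First consider the small iterations that start in inner states. Their speed is at
most $n^{-1/2}$. Assign each of them to the smallest number $\gamma=2^i/n$, with
$i\ge0$ an integer, that is at least its speed. An iteration assigned to $\gamma$
has gain $\gtrsim n\gamma^2$. For $i\ge1$ this holds by definition, and for $i=0$
it holds by Lemma~\ref{lem:mingain}. By~\eqref{eq:force} and
Lemmas~\ref{lem:values} and~\ref{lem:count}, every run has $\lesssim K(\gamma)$
iterations assigned to $\gamma$. There are $O(\log n)$ values of $\gamma$. By
Lemma~\ref{lem:slots}, their total contribution to $\EE[T']$ is $\lesssim\sqrt n$.

The other small iterations exist only if $\mathcal O$ occurs. By
Lemmas~\ref{lem:mingain} and~\ref{lem:large}, their number is
$\lesssim\sqrt n\,(n+\zeta^{-2})$. It is also at most $n^k$. By
Lemma~\ref{lem:zeta}, their contribution is
\[
  \lesssim n^{3/2}\Pr[\mathcal O]+\sqrt n\cdot\EE[\min\{\zeta^{-2},n^k\}]
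  \lesssim\sqrt n .\qedhere
\]
\end{proof}

\section{A Sharper Bound for Two Clusters}\label{sec:two}

We return to the original scale and drop the notation of the preliminaries,
except for $N(I)$. Let $n$ be large, and let $\ell=\ln n$.

With two centers, there is a single boundary $b$. Let $m_-(b)$ and $m_+(b)$ be
the means of the points in $(-\infty,b]$ and in $(b,\infty)$. An iteration
replaces $b$ by
\[
  f(b)=\tfrac12\bigl(m_-(b)+m_+(b)\bigr).
\]
The function $f$ is non-decreasing, so the boundaries of a run form a monotone
sequence.

A \emph{window} is a half-open interval $W$ of length
$w=\sigma/(10^4\sqrt\ell)$. Let $T_W$ be the largest number of iterations of a
single run whose boundary lies in $W$.

\begin{lemma}\label{lem:window}
Let $W$ be a window, and let $\nu=\EE[N(W)]$. Then
$\EE[T_W]=O\bigl(\ell^2(1+\sqrt\nu)\bigr)$.
\end{lemma}

\begin{proof}
Since $T_W\le N(W)+2$, we can assume $\nu>\ell^2$. Let $y$ be the midpoint of
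$W$, and let $W_i=W+iw$ for $|i|\le200$.

\emph{Conditioning.} Call a data point \emph{near} if its mean is within
$3\sigma\sqrt\ell$ of $y$. The density of a near point varies by a factor of at
most $2$ on $\bigcup_iW_i$. The expected number of other points in this union is
at most $1/n$.

We reveal the positions of all points outside $W_{-1}\cup W_1$. For the points in
$W_{-1}\cup W_1$, which we call \emph{free}, we reveal only their positions
modulo $2w$. By Chernoff bounds, the following properties of the revealed data
hold with probability $1-O(1/n)$, for an absolute constant $C$.
\begin{enumerate}
\item[(i)] There are between $\nu/2$ and $6\nu$ free points, and all of them are
near. Each $W_i$ with $i\ne\pm1$ contains between $\nu/3$ and $3\nu$ points.
\item[(ii)] Every interval $I\subseteq W$ satisfies $N(I)\le C(\nu|I|/w+\ell)$ and
$\nu|I|/w\le C(N(I)+\ell)$.
\end{enumerate}
For~(ii), take a union bound over the intervals whose endpoints lie on a
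subdivision of $W$ into $\lceil\nu\rceil$ equal parts. The failure of~(i)
or~(ii) contributes $O(1)$ to $\EE[T_W]$, so we assume both. Each free point now
lies in $W_{-1}$ independently, with a probability in $[1/3,2/3]$.

\emph{The effect of one point.} Let $n_-$ be the number of points to the left of
$W_{-1}$, and let $d_-$ be the distance of their mean from $y$. Define $n_+$ and
$d_+$ in the same way for the points to the right of $W_1$. By~(i), on each side
at most $57\nu$ of these points lie in the windows with $2\le|i|\le20$, and at
least $60\nu$ lie further out. Hence $n_\pm\ge60\nu$ and $d_\pm\ge10w$.

The set $W_{-1}\cup W\cup W_1$ contains at most $9\nu$ points. Add any of these to
the $n_-$ points on the left. The resulting set has at most $1.5\,n_-$ points,
and its mean lies between $0.6\,d_-$ and $d_-$ to the left of $y$. So each single
addition raises the mean by between $0.3\,d_-/n_-$ and $1.15\,d_-/n_-$. The right
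side is symmetric. Let $\alpha=d_-/n_-+d_+/n_+$. Transferring one point from the
right cluster to the left cluster thus raises the midpoint of the two means by
between $\alpha/7$ and $\alpha$. This remains true if the point also moves from
$W_1$ to $W_{-1}$.

Let $b_1,\dots,b_q$ be the successive boundaries of a run that lie in $W$. We
distinguish two cases, which depend only on the revealed data.

\emph{Case 1: $\alpha\le w/(2C\nu)$.} Let $U_t$ be the number of points between
$b_t$ and $b_q$. For $t<q$, we have
$|b_q-b_{t+1}|=|f(b_{q-1})-f(b_t)|\le\alpha U_t$. By~(ii),
$U_{t+1}\le U_t/2+C\ell$. After $O(\ell)$ iterations, only $O(\ell)$ points are
left to pass. So $q=O(\ell)$.

\emph{Case 2: $\alpha>w/(2C\nu)$.} Suppose that the step from $b_t$ to $b_{t+1}$
passes $u\ge1$ points. By~(ii), its length is $O(\ell u\alpha)$. Each point $x$
that it passes satisfies
\[
  |f(x)-x|\le|f(x)-f(b_t)|+|b_{t+1}-x|=O(\ell u\alpha).
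\]
Charge $1/u$ to each of these points. Then, for all runs simultaneously,
\begin{equation}\label{eq:charge}
  q\le2+O(\ell)\sum_{x\in\X\cap W}\min\Bigl\{1,\frac{\alpha}{|f(x)-x|}\Bigr\}.
\end{equation}

Fix $x\in\X\cap W$. Moving a free point from $W_1$ to $W_{-1}$ raises $f(x)$ by at
least $\alpha/7$. So the outcomes for which $f(x)$ lies in a given interval of
length $\alpha/8$ form an antichain, and we can follow Erd\H os's proof of the
Littlewood--Offord inequality~\cite{Erdos}. The side of each free point can be
generated by tossing a fair coin with probability $2/3$ and a suitably biased
coin otherwise. With probability $1-e^{-\Omega(\nu)}$, at least $\nu/4$ of the
coins are fair. By Sperner's theorem, the antichain has probability
$O(\nu^{-1/2})$.

Now sum over the intervals of length $\alpha/8$ within distance $\nu\alpha$ of
$x$. The term of $x$ in~\eqref{eq:charge} has expectation
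$O(\nu^{-1/2}\log\nu+1/\nu)=O(\ell/\sqrt\nu)$. There are at most $3\nu$ terms, so
$\EE[T_W]=O(\ell^2\sqrt\nu)$.
\end{proof}

\section{A Lower Bound}\label{sec:lower}

In this section, the means lie in $[-3,3]$ and the standard deviation is
$s=6\sigma$. This is equivalent to our model. Let $\varphi_s$ be the density of
$N(0,s^2)$. For a probability density $\rho$, let $F(b)=\int_{-\infty}^b\rho$ and
$H(b)=\int_{-\infty}^bx\rho(x)\,dx$. The analogue of the map $f$ is
\[
  f_\rho(b)=\frac12\Bigl(\frac{H(b)}{F(b)}+\frac{H(\infty)-H(b)}{1-F(b)}\Bigr).
\]

We start from the density $q(x)=\frac12(1+x^2)^{-3/2}$. Its means on the two sides
of $b$ are $b\pm\sqrt{1+b^2}$, so $f_q(b)=b$ for every $b$. This is a known
property of Student's distribution with two degrees of freedom~\cite{NBA}. We
imitate $q$ by a perturbed instance and add a drift that is just strong enough to
overcome the noise.

Call a symmetric probability measure \emph{admissible} if it consists of a density
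on $[-1,1]$ that is at most $1$ and of two atoms at $\pm z$, each of mass at least
$1/10$, where $2\le z\le5/2$. To \emph{collapse} a symmetric density means to
replace each of its two tails outside $[-1,1]$ by an atom with the same mass and
mean. Collapsing $q$ gives an admissible measure $\pi_0$, with $z=1+\sqrt2$ and
atoms of mass $0.146\ldots$

\begin{lemma}\label{lem:slow}
There are absolute constants $s_0>0$ and $C\ge1$ such that the following holds
for all sufficiently large $n$. Let $\ln n/n\le s\le s_0$,
$\delta=C\sqrt{s\ln n/n}$, and $0<h\le1/2$. Suppose that $\pi$ is admissible and
that $|f_{\pi*\varphi_s}(b)-b|\le\delta$ for $|b|\le h$. Then there are means in
$[-3,3]$ such that $T_2=\Omega(h/\delta)$ with probability at least $1-1/n$.
\end{lemma}

\begin{proof}
Throughout, $|b|\le h$. If $s_0$ is small, then $1/20\le F(b)\le19/20$. In this
range, $f_\rho(b)$ is a Lipschitz function of $F(b)$, $H(b)$, and $H(\infty)$.

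Obtain $\pi'$ from $\pi$ by moving the right atom to the right by $100\delta$. This
raises $H(\infty)$ by between $10\delta$ and $50\delta$. It changes $F(b)$ and
$H(b)$ by an arbitrarily small multiple of $\delta$ if $s_0$ is small enough. Hence
\[
  3\delta\le f_{\pi'*\varphi_s}(b)-b=O(\delta).
\]

Let $\mu_i$ be the $(i-\frac12)/n$-quantile of $\pi'$. Consider the empirical
versions of $F(b)$, $H(b)$, and $H(\infty)$, that is, the averages of
$\mathbf 1_{x_i\le b}$, $x_i\mathbf 1_{x_i\le b}$, and $x_i$. The expectation of each
summand is a function of $\mu_i\in[-3,3]$ with total variation $O(1)$. So the
expectations of the three averages are within $O(1/n)$ of their values for
$\pi'*\varphi_s$.

Any subinterval of $[-1,1]$ of length $t$ contains at most $nt+1$ of the means.
Therefore
\[
  \sum_i\Var(\mathbf 1_{x_i\le b})\le\sum_ie^{-(b-\mu_i)^2/(2s^2)}=O(ns).
\]
By Bernstein's inequality, the first average is within $O(\sqrt{s\ln n/n})$ of its
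expectation with probability at least $1-n^{-3}$. Next,
$x\mathbf 1_{x\le b}=b\mathbf 1_{x\le b}-\max\{b-x,0\}$. The averages of
$\max\{b-x_i,0\}$ and of $x_i$ are $(s/\sqrt n)$-Lipschitz functions of $n$
standard Gaussians. By Gaussian concentration, they obey the same bound.

None of these error bounds depends on $C$. Choose $C$ large, and take a union bound
over a grid in $[-h,h]$ that includes the endpoints and has $O(n)$ points and
spacing at most $1/n$. With probability at least $1-1/n$, we have
$|f-f_{\pi'*\varphi_s}|\le\delta$ on the grid. Since $f$ is monotone and
$1/n\le\delta$,
\[
  \delta\le f(b)-b=O(\delta)\qquad\text{for all }|b|\le h .
\]
A run whose first boundary is $-h$ therefore cannot stop before its boundary has
passed $h$, and this takes $\Omega(h/\delta)$ iterations.
\end{proof}

It remains to undo the effect of the Gaussian convolution. For small $s$, we can do
this almost exactly on a whole interval. For constant $s$, we can do it to high
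order at one point.

\begin{lemma}\label{lem:deconvolve}
Let $n$ be sufficiently large, and let $s\le1/(4\sqrt{\ln n})$. Then some admissible
$\pi$ satisfies $|f_{\pi*\varphi_s}(b)-b|=O(1/n)$ for $|b|\le1/2$.
\end{lemma}

\begin{proof}
For real $x$ and complex $z$ with $|z-x|\le1/2$, we have $|1+z^2|\ge(1+x^2)/4$.
Cauchy's estimate gives $|q^{(m)}(x)|\le8\cdot2^mm!\,q(x)$. Thus, for $j\ge1$,
\begin{equation}\label{eq:cauchy}
  \frac{(s^2/2)^j}{j!}\,|q^{(2j)}|\le8(4s^2j)^jq .
\end{equation}
Let $p=\lfloor1/(8s^2)\rfloor$ and
$\psi_t=\sum_{j=0}^{p-1}\frac{(-t/2)^j}{j!}q^{(2j)}$. By~\eqref{eq:cauchy},
$\psi_{s^2}=(1+O(s^2))q$. This function is even and has integral $1$, so
collapsing it gives an admissible measure $\pi$.

By the heat equation, the derivative of $\psi_t*\varphi_{\sqrt t}$ telescopes:
\[
  \frac d{dt}\bigl(\psi_t*\varphi_{\sqrt t}\bigr)
  =\frac12\cdot\frac{(-t/2)^{p-1}}{(p-1)!}\;q^{(2p)}*\varphi_{\sqrt t}.
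\]
Integrating over $0\le t\le s^2$ and using~\eqref{eq:cauchy} with $j=p$ yields
\[
  \int(1+|x|)\,\bigl|\psi_{s^2}*\varphi_s-q\bigr|\,dx=O(2^{-p})=O(1/n).
\]
Finally, collapsing $\psi_{s^2}$ before the convolution leaves $H(\infty)$
unchanged. For $|b|\le1/2$, it changes $F(b)$ and $H(b)$ by
$O(e^{-1/(8s^2)})=O(n^{-2})$.
\end{proof}

\begin{lemma}\label{lem:taylor}
For every even integer $p\ge2$ and every $s>0$ that is small enough in terms of $p$,
some admissible $\pi$ satisfies $f_{\pi*\varphi_s}(b)-b=O(|b|^{p+1})$ as $b\to0$.
The implied constant may depend on $p$ and $s$.
\end{lemma}

\begin{proof}
For an even function $\rho$, let $\Lambda(\rho)\in\RR^{p/2+2}$ consist of the
derivatives of $\rho$ at $0$ of orders $0,2,\dots,p-2$ and of the integrals
$\int\rho$ and $\int|x|\rho$. Let $V$ be the space of even polynomials of degree at
most $p+2$, cut off outside $[-1,1]$. It has dimension $p/2+2$.

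The map $\Lambda$ is invertible on $V$. Indeed, an element of its kernel has the
form $\alpha x^p+\beta x^{p+2}$ with
$\frac\alpha{p+1}+\frac\beta{p+3}=\frac\alpha{p+2}+\frac\beta{p+4}=0$, which forces
$\alpha=\beta=0$.

As $s\to0$, the linear map $u\mapsto\Lambda(u*\varphi_s)$ on $V$ converges to
$\Lambda$, and $\Lambda(\pi_0*\varphi_s)$ converges to $\Lambda(q)$. So, for small
$s$, there is $u_s\in V$ with $\Lambda((\pi_0+u_s)*\varphi_s)=\Lambda(q)$, and
$u_s\to0$ as $s\to0$. Hence $\pi=\pi_0+u_s$ is admissible for small $s$.

The densities $\pi*\varphi_s$ and $q$ are smooth and even. They have the same values
$F(0)$, $H(0)$, and $H(\infty)$, and they differ by $O(|x|^p)$ near $0$. So their
functions $F$ and $H$ differ by $O(|b|^{p+1})$.
\end{proof}

\section{Putting the Pieces Together}\label{sec:together}

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:main}}

Suppose first that $n<P^{C_0}$. The one-dimensional theorem of Manthey and
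R\"oglin~\cite{MR}, whose proof covers all initial centers at once, bounds
$\EE[T_k]$ by a fixed polynomial in $n$ and $1/\sigma$. This is at most $P^{O(1)}$.

Now let $n\ge P^{C_0}$. By Lemma~\ref{lem:typical} and $T_k\le n^k$, point sets that
are not typical contribute at most $1$ to $\EE[T_k]$. On a typical point set, every
run has $\lesssim\sqrt n$ iterations with gain larger than $1$, by
Lemma~\ref{lem:large}. All but at most $k+1$ of its other iterations are small.
Lemma~\ref{lem:small} now gives $\EE[T_k]\lesssim\sqrt n$, which proves the theorem.
Under the assumptions of the corollary, $P=n^{o(1)}$.

\subsection{Proof of Theorem~\ref{thm:two}}

Since $T_2\le n+1$, we can assume that $n$ is large and that $\sigma\ge1/n$. With
probability at least $1-1/n$, all points lie within distance $2\sigma\sqrt\ell$ of
$[0,1]$. Then so do all boundaries after the first. The complementary event
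contributes $O(1)$ to $\EE[T_2]$.

Cover this range by $O(\ell/\sigma)$ disjoint windows. Their values $\nu$ sum to at
most $n$. By Lemma~\ref{lem:window} and the Cauchy--Schwarz inequality,
\[
  \EE[T_2]=O\Bigl(\frac{\ell^3}\sigma+\ell^2\sqrt{\frac{n\ell}\sigma}\Bigr)
  =O\Bigl(\ell^3\sqrt{\frac n\sigma}\Bigr).
\]

\subsection{Proof of Theorem~\ref{thm:lower}}

For~(a), we have $\ln n/n\le s\le1/(4\sqrt{\ln n})$, and hence $\delta\ge\ln n/n$.
So Lemma~\ref{lem:slow} applies to the measure of Lemma~\ref{lem:deconvolve} with
$h=1/2$. It gives
$\Omega(1/\delta)=\Omega\bigl(\sqrt{n/(\sigma\ln n)}\bigr)$ iterations.

For~(b), fix an even integer $p\ge1/\eps$, and let $s\le s_0$ be a constant for
which Lemma~\ref{lem:taylor} holds. Then Lemma~\ref{lem:slow} applies with
$h=\Theta(\delta^{1/(p+1)})$. It gives $\Omega(\delta^{-p/(p+1)})$ iterations, which
is at least $n^{1/2-\eps}$ for large $n$.

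\section{Conclusions}

For constant noise and $n^{o(1)}$ clusters, the $k$-means method stops on perturbed
one-dimensional data after at most $n^{1/2+o(1)}$ iterations in expectation, and no
smaller exponent works for every noise level. In this setting, smoothed analysis
does explain why there are far fewer iterations than points.

Two questions remain. The first is whether
$\sqrt n\cdot\operatorname{poly}(k,\log n,1/\sigma)$ iterations suffice on the line,
as they do for two clusters. Our exponential factor comes from
Lemma~\ref{lem:shoot}. A boundary in a region of very low density almost cuts the
instance in two, and the leftmost center then says little about the centers beyond
that boundary.

The second question is whether $n^{1/2+o(1)}$ iterations suffice in every fixed
dimension, for fixed $k$ and $\sigma$. We conjecture that they do. On the line, the
almost stationary states lie close to a family with one parameter, so we could afford
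to count all of them. In higher dimensions, they can form families with several
parameters, for instance for rotationally symmetric data. A proof will probably have
to show that a single run visits only a few of these states.

\end{document}
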